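# Dimension Thresholds for Additive Monotone Models under Fixed Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a full lattice, each component of the least squares estimator in an additive monotone model equals a univariate isotonic estimator. We study how fast the number $d$ of components may grow with the sample size $n$ before this equivalence fails. The errors are Gaussian, and each covariate takes $m\gg n^{1/3}$ equispaced values equally often. For a component with slopes bounded above and below, we ask for pointwise asymptotic equivalence, uniformly over the other monotone components of bounded range. For $n$ a power of two, some design and estimator achieve this if and only if $d=o(n^{2/3})$. If the covariates have no ties, the condition becomes $d=o(n^{1/3})$.

We then take $m=n^{\beta+o(1)}$ with $1/3<\beta<2/3$. On a random design, with the worst case taken after the design is drawn, least squares succeeds for $d=o(n^{1/6})$ and fails for $d\asymp n^{1/6}$, and no estimator keeps the rate $n^{-1/3}$ when $d\gg n/m$. In contrast, for $n$ and $m$ powers of two and every $d=o(n^{2/3})$, we construct a design and an estimator that has a Chernoff limit with doubled noise variance.

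**Keywords:** isotonic regression, additive model, oracle property, lower bound, orthogonal array, Latin hypercube, Chernoff distribution.

## 1 Introduction

Additive models are used because each component can be estimated as accurately as a function of one variable (Stone, 1985). When the components are monotone, least squares fits them without a smoothing parameter (Bacchetti, 1989). The model is
$$Y_i=\mu+f_1(x_{i1})+\cdots+f_d(x_{id})+\varepsilon_i,\qquad i=1,\dots,n,$$
where each $f_j$ is nondecreasing on $[0,1]$ and $\sum_i f_j(x_{ij})=0$. A least squares estimator (LSE) $(\hat\mu,\hat f_1,\dots,\hat f_d)$ is any minimizer of the residual sum of squares under these constraints.

Ren (2026) derived the pointwise limit laws of the LSE on a full lattice and observed that they do not depend on $d$. If coordinate $j$ has $n^\beta$ levels with $\beta>1/3$, and $f_j'(x)>0$ at an interior design point $x$, then
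$$n^{1/3}\{\hat f_j(x)-f_j(x)\}\rightsquigarrow\{4\sigma^2f_j'(x)\}^{1/3}\,\mathbb C,\tag{1}$$
where $\sigma^2$ is the error variance and $\mathbb C$ has Chernoff's distribution. On a full lattice, however, at most two coordinates can have more than $n^{1/3}$ levels. We ask how many components can share this behavior when other designs are allowed.

### 1.1 Related work

Mammen and Yu (2007) studied the equivalence of $\hat f_j$ to a univariate estimator for fixed $d$ under random designs. Guntuboyina and Sen (2018) showed that the equivalence is exact on product designs, which is the starting point of Ren (2026). For growing $d$, Jirak, Meister and Rohde (2026) proved white noise approximations for Hölder components. Han (2022) and Lahiry and Sur (2024) obtained exact risks in high-dimensional regression with Gaussian and block-dependent covariates, respectively. These works fix the signal before drawing the covariates. We fix the design first and study pointwise error.

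Our constructions draw on orthogonal arrays (Rao, 1947; Bose and Bush, 1952) and on Latin hypercubes built from them (Tang, 1993). The strong orthogonal arrays of He, Cheng and Tang (2018) make a coarse version of each covariate orthogonal to fine versions of the others. Theorem 3.2 uses a related requirement, which we meet with the antichain idea of Sperner (1928). Constructing functions that agree at all design points, as in Theorem 2.1, is a standard method in optimal recovery (Novak, 1988).

### 1.2 Our contributions

Throughout, the errors are Gaussian and every covariate is balanced over $m\gg n^{1/3}$ levels. The constructions take $n$ and $m$ to be powers of two. Section 2 defines a uniform oracle property that holds on the lattice and implies (1).

First, we find two exact thresholds. The oracle property is attainable on some design if and only if $d=o(n^{2/3})$. This benchmark follows from a dimension count and classical arrays. On designs without ties, it is attainable if and only if $d=o(n^{1/3})$. Repeated covariate values therefore square the admissible dimension.

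Second, we study random designs with $m=n^{\beta+o(1)}$ and $1/3<\beta<2/3$. The LSE has the oracle property for $d=o(n^{1/6})$ and loses it at $d\asymp n^{1/6}$, even with Lipschitz components. When $d\gg n/m$, every estimator loses the rate $n^{-1/3}$. In both lower bounds, the unfavorable components depend on the design.

Third, we show that the barrier $n/m$ can be passed. For every such $\beta$ and every $d=o(n^{2/3})$, we construct a design and an estimator satisfying (1) with $2\sigma^2$ in place of $\sigma^2$. Rao's inequality limits orthogonal arrays to $d\le(n-1)/(m-1)$, so the gain is a power of $n$.

Section 2 gives the lower bounds for arbitrary designs, Section 3 the constructions, and Section 4 the results for random designs. Section 5 lists open questions. Proofs are in Appendices A–C, and technical lemmas are in Appendix D.

### 1.3 Notation

Put $w=n^{-1/3}$ and $\mathcal X=\{1/m,\dots,1\}$. A function on a grid is identified with its left-continuous step extension. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2[0,1]$, $\mathrm{TV}$ for total variation, and $|v|$ for the Euclidean norm of a vector. The range of a nondecreasing $f$ is $f(1)-f(0)$.

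The isotonic regression $\mathrm{Iso}(y)$ is the left derivative of the greatest convex minorant of $t\mapsto\int_0^ty$. It preserves means and is a contraction in both $L_2$ and $L_\infty$.

We write $h(X_k)=(h(x_{ik}))_{i\le n}$. For $v\in\mathbb R^n$, the function $H_kv$ on $\mathcal X$ gives the mean of $v$ at each level of covariate $k$, minus the overall mean. Let $\mathcal H(\rho)$ be the set of mean-zero functions $h$ on $\mathcal X$ with $\mathrm{TV}(h)\le1$ and $\|h\|\le\rho$. Constants $c,C>0$ may depend on $\sigma$ and on their subscripts.

## 2 Lower bounds under arbitrary fixed designs

**Assumption 1.** Each covariate takes every value in $\mathcal X$ exactly $n/m$ times, and $m/n^{1/3}\to\infty$.

**Assumption 2.** The errors are independent $N(0,\sigma^2)$ variables, with $\sigma>0$ fixed.

Both assumptions hold throughout. A design is *tie-free* if $m=n$, that is, if it is a Latin hypercube.

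For $V\ge4$, let $\Theta_j(V)$ contain the parameters for which every component has range at most $V$ and all difference quotients of $f_j$ lie in $[1/V,V]$. Restricting $f_j$ to $\mathcal X$, define the oracle estimator
$$\hat f_j^{\,or}=\mathrm{Iso}(f_j+\zeta_j),\qquad\zeta_j=H_j\varepsilon.$$
This is the LSE when the other components are known. It coincides with $\hat f_j$ on a full lattice.

An estimator $\tilde f$ has the *oracle property* along a sequence of designs if, for all $V\ge4$ and $\delta>0$,
$$\max_{j\le d}\ \sup_{x\in[1/V,\,1-1/V]}\ \sup_{\Theta_j(V)}\ \mathbb P\{|\tilde f_j(x)-\hat f_j^{\,or}(x)|>\delta w\}\to0.$$
By Lemma D.3, this implies (1) for $\tilde f_j$ whenever the parameter lies in $\Theta_j(V)$ and $f_j$ is, up to centering, a fixed function differentiable at $x$.

**Theorem 2.1.** *Let $n\ge4$, $d\ge2$ and $V\ge4$. For every design there are an index $j$, a point $x\in[1/4,1/2]$, and two parameters in $\Theta_j(V)$ that give $Y$ the same distribution, while their $j$th components differ at $x$ by at least*

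*(a) $V\min(1,d/n)/64$;*

*(b) $\min(1,\sqrt{Vd/n})/32$, if the design is tie-free.*

These bounds also apply to noiseless data.

**Corollary 2.2.** *If some estimator has the oracle property, then $d=o(n^{2/3})$. If the designs are tie-free, then $d=o(n^{1/3})$.*

## 3 Designs that attain the bounds

Both conditions in Corollary 2.2 are sharp.

**Theorem 3.1.** *Let $n\to\infty$ through powers of two.*

*(a) If $d=o(n^{2/3})$, there are designs on which $\hat f_j=\hat f_j^{\,or}$ for all $j$.*

*(b) If $d=o(n^{1/3})$, there are tie-free designs on which the LSE computed from suitably rounded covariates has the oracle property.*

Part (a) uses at most $n/d$ levels. As $d$ approaches $n^{2/3}$, the grid is therefore only slightly finer than Ren's critical resolution $n^{1/3}$. The next theorem reaches the same dimension on much finer grids.

**Theorem 3.2.** *Let $n$ and $m$ be powers of two with $\log m/\log n\to\beta\in(1/3,2/3)$, and let $d=o(n^{2/3})$. There are designs with $m$ levels and nondecreasing estimators $\tilde f_1,\dots,\tilde f_d$ with the following properties.*

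*(a) The estimators are independent, and the law of $\tilde f_j$ does not depend on the other components.*

*(b) For each $V$, $\tilde f_j(x)-f_j(x)=O_p(w)$ uniformly over $j$, $x\in[1/V,1-1/V]$ and $\Theta_j(V)$.*

*(c) If in addition $f_j$ is, up to centering, a fixed function differentiable at $x$, then*
$$n^{1/3}\{\tilde f_j(x)-f_j(x)\}\rightsquigarrow\{8\sigma^2f_j'(x)\}^{1/3}\,\mathbb C.$$

**Remark 3.3.** The number $d(m-1)$ of unknown values can exceed $n$ by a power of $n$. The construction preserves only about $n^{1/3}$ contrasts for each covariate, and makes them orthogonal to every function of any other covariate.

## 4 Randomly chosen designs

In this section the columns of the design are independent, uniformly random arrangements satisfying Assumption 1, and $\log m/\log n\to\beta\in(1/3,2/3)$. Once drawn, the design $X$ is treated as fixed.

**Theorem 4.1.** *(a) If $d=o(n^{1/6})$, there are sets of designs with probability tending to one along which the LSE has the oracle property.*

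*(b) Suppose $d\asymp n^{1/6}$. For every $L>1$ there is $V$ such that, with probability tending to one, the design admits a parameter in $\bigcap_j\Theta_j(V)$, with $f_1$ linear of slope one, for which*
$$\mathbb P\{|\hat f_1(1/2)-f_1(1/2)|>Lw\mid X\}\ge1-1/L.$$

Heuristically, the fit at $1/2$ uses about $n^{2/3}$ observations, whose errors sum to order $n^{1/3}$. The bias of one other fitted component can be aligned with these observations so that it contributes $n^{1/6}$. These contributions can all have the same sign, so $n^{1/6}$ components suffice to change the limit.

**Theorem 4.2.** *Suppose $dm/n\to\infty$, and fix $L>0$. With probability tending to one, the design admits two parameters in $\Theta_1(4)$ whose first components differ at $1/2$ by at least $Lw$, while the corresponding laws of $Y$ are at total variation distance $o(1)$.*

Thus, for $d\gg n/m$, the conclusion of Theorem 3.2(b) fails for every estimator on almost all designs.

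## 5 Discussion

The dimension-free behavior on the lattice extends to polynomially many components, with a threshold that depends strongly on the design. Three questions remain open.

First, we do not know whether the doubled variance in Theorem 3.2 can be avoided. We also do not know the best dimension for $2/3\le\beta<1$.

Second, the estimators in Theorems 3.1(b) and 3.2 use a coarse grid chosen with the design. We make no claim about the unmodified LSE on those designs. For random designs, we have not analyzed the range $n^{1/6}\ll d\lesssim n/m$.

Third, Theorem 2.1(b) uses jumps in the other components. The tie-free threshold may be different if all components are Lipschitz.

## Appendix A. Proofs of Theorem 2.1 and Corollary 2.2

*Proof of Theorem 2.1.* We construct two families of uncentered components with the same sum at every design point. Centering them and moving the constants into $\mu$ preserves this equality.

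(a) Let $K=\lfloor n/d\rfloor+1$. Split $[1/4,1/2]$ into $K$ equal intervals, and let $\phi_1,\dots,\phi_K$ be the symmetric tents of height one on them. Since $dK>n$, there are functions $g_k=\sum_bc_{kb}\phi_b$, not all zero, with $\sum_kg_k(x_{ik})=0$ for every $i$.

Scale the coefficients so that $\max|c_{kb}|=a:=V/(32K)$, attained at $(j,b)$. Each $g_k$ is $V/4$-Lipschitz. The two families $Vx/2\pm g_k(x)$ therefore have slopes in $[V/4,3V/4]$, and they have the same sums. Fewer than half of the grid points lie in $(1/4,1/2)$, so the mean of $g_j$ is at most $a/2$ in absolute value. At the peak of $\phi_b$, the centered $j$th components differ by at least $a\ge V\min(1,d/n)/64$.

(b) Put $\delta=\min(1,\sqrt{Vd/n})/4$ and $g(x)=(\delta-|x-1/2|)_+/2$. The first component is $x$ in the first family and $x+g(x)$ in the second. At most $2n\delta+1$ observations have $g(x_{i1})>0$. Assign them to the covariates $2,\dots,d$, with at most $4n\delta/d+2$ assigned to each.

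Start the other components at zero. If observation $i$ is assigned to $k$, add to the $k$th component
$$g(x_{i1})\mathbf 1\{x\ge x_{ik}\}\ \text{ in the first family},\qquad g(x_{i1})\mathbf 1\{x>x_{ik}\}\ \text{ in the second}.$$
There are no ties, so these additions differ only at observation $i$. There they cancel the difference between the first components.

The range of each component $k\ge2$ is at most $2n\delta^2/d+\delta\le V$. The mean of $g$ is at most $(\delta/2)(2\delta+1/n)\le3\delta/8$. Hence the centered first components differ at $1/2$ by at least $\delta/8$. ∎

*Proof of Corollary 2.2.* Under one of the two parameters in Theorem 2.1, any estimator errs by at least half the stated difference with probability at least $1/2$. The oracle property, Lemma D.2(i) and Markov's inequality therefore bound this difference by $CV^{1/3}w$ for large $n$.

If $d\ge\kappa n^{2/3}$ along a subsequence, with $\kappa>0$, this gives $\kappa V\le CV^{1/3}$. For tie-free designs with $d\ge\kappa n^{1/3}$, it gives $\sqrt{\kappa V}\le CV^{1/3}$. Both inequalities fail for large $V$. ∎

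## Appendix B. Proofs of Theorems 3.1 and 3.2

### B.1 Proof of Theorem 3.1

We recall a classical array. Let $M$ and $n'$ be powers of two with $M^2\le n'$, and let $\pi:\mathbb F_{n'/M}\to\mathbb F_M$ be an additive surjection. Index the rows by $(u,v)\in\mathbb F_M\times\mathbb F_{n'/M}$. For each $a\in\mathbb F_{n'/M}$, form the column $u+\pi(av)$. If $a\ne a'$, then $\pi((a-a')v)$ is uniformly distributed. Hence any two of these $n'/M$ columns contain each pair of symbols equally often.

(a) Choose a power of two $m$ with $n^{1/3}\ll m\le\min(\sqrt n,n/d)$, and use the array with $n'=n$ and $M=m$. Centered functions of different covariates are orthogonal in $\mathbb R^n$. As in Guntuboyina and Sen (2018), the least squares criterion separates into the $d$ oracle problems.

(b) Choose a power of two $M$ with $n^{1/3}\ll M\le\sqrt n$ and $dM=o(n^{2/3})$. Then $d\le M$ for large $n$. Stack $n/M^2$ copies of the array with $n'=M^2$, and order the symbols. In each column, rank the observations first by symbol, then by copy, and then arbitrarily. Let $x_{ik}$ be the rank divided by $n$.

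Rounding up to multiples of $1/M$ recovers the array. The LSE from the rounded covariates is therefore $\mathrm{Iso}(y_j)$, where $y_j$ lists the centered means of $Y$ over the $M$ symbols of column $j$.

Fix $k\ne j$. Each pair of a symbol and a copy occupies $M$ consecutive ranks in column $k$. These $M$ observations contain every symbol of column $j$ exactly once. The oscillations of $f_k$ over the $n/M$ groups sum to at most $V$. So the mean of $f_k(X_k)$ over any symbol of column $j$ is at most $VM/n$ in absolute value.

Consequently, $y_j$ differs from the bin averages of $f_j+\zeta_j$ by at most $dVM/n=o(w)$. Both $y_j$ and $f_j+\zeta_j$ satisfy condition (9) of Appendix D with the same Brownian bridge. Lemma D.3, applied along arbitrary sequences of indices, points and parameters, gives the oracle property. ∎

### B.2 Proof of Theorem 3.2

**Parameters.** Choose a power of two $M=n^{1/3+o(1)}$ with $Mw\to\infty$ and $dM=o(n)$. For fixed $D\ge4$ and all large even $M$, there is a $D$-regular graph on $M$ vertices whose adjacency eigenvalues, apart from the top one, are at most $3\sqrt D$ in absolute value (Friedman, 2008). Let $D\to\infty$ through powers of two so slowly that such graphs exist, $D\le\log n$, and $dMD=o(n)$.

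The graph has $T=MD/2$ edges. Define $r$ and $s$ by $2^r=n/T$ and $2^s=m/T$. Then
$$d=o(2^r),\qquad s/r\to(3\beta-1)/2\in(0,1/2).$$

**A family of subspaces.** By the central limit theorem, a positive fraction of the subsets of $\{1,\dots,r\}$ have size in $[r/2,r/2+\sqrt r]$. Choose $d$ distinct such sets $A_1,\dots,A_d$.

For each $j$, choose an $s$-dimensional subspace $\mathcal C_j\subset\mathbb F_2^r$ such that:

- it contains $\mathbf 1_{A_j}$;
- all its vectors are supported in $A_j$;
- all its nonzero vectors have Hamming weight greater than $\sqrt r$.

The greedy Gilbert–Varshamov argument provides it. Start from $\{0,\mathbf 1_{A_j}\}$, and repeatedly adjoin a vector supported in $A_j$ at distance greater than $\sqrt r$ from the current subspace. Such a vector exists because $2^s\sum_{i\le\sqrt r}\binom ri=2^{s+o(r)}<2^{r/2}$.

We claim that
$$\mathbf 1_{A_j}\notin\mathcal C_k\qquad(j\ne k).\tag{2}$$
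Otherwise $A_j\subsetneq A_k$, and $\mathbf 1_{A_k}+\mathbf 1_{A_j}$ is a nonzero vector of $\mathcal C_k$ with weight at most $\sqrt r$.

Put $\chi_j(z)=(-1)^{\sum_{i\in A_j}z_i}$ for $z\in\mathbb F_2^r$. This character is constant on each of the $2^s$ cosets of $\mathcal C_j^\perp$, and positive on half of them. By (2), it sums to zero over every coset of $\mathcal C_k^\perp$ for $k\ne j$.

**The design.** Index the observations by pairs $(\omega,z)$, where $\omega$ is an edge and $z\in\mathbb F_2^r$. Associate vertex $a$ with the bin $((a-1)/M,a/M]$, which contains $D2^{s-1}$ levels. Split these levels into $D$ arithmetic progressions of step $D/m$, one for each edge at $a$.

Orient each edge as $\omega=(a,b)$. In column $j$, the level of $(\omega,z)$ depends only on $\omega$ and the coset $z+\mathcal C_j^\perp$. Map the cosets with $\chi_j=1$ bijectively to the progression of $\omega$ in bin $a$. Map the other cosets bijectively to its progression in bin $b$. Every level then occurs $2^{r-s}=n/m$ times.

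**The estimator.** Form the contrasts
$$c_{j\omega}=2^{1-r}\sum_z\chi_j(z)Y_{\omega,z}.$$
The intercept and all components other than $f_j$ cancel exactly. Let $\bar f_a$ be the mean of $f_j$ over the levels in bin $a$. The progressions in one bin are translates of each other by at most $D/m$, so
$$c_{j\omega}=\bar f_a-\bar f_b+O(VD/m)+\xi_{j\omega}.$$
Distinct characters are orthogonal, so all the $\xi_{j\omega}$ are independent $N(0,4\sigma^22^{-r})$ variables.

Let $\theta\in\mathbb R^M$ minimize $\sum_{\omega=(a,b)}(c_{j\omega}-\theta_a+\theta_b)^2$ subject to $\sum_a\theta_a=0$. Regard $\theta$ as a step function on the bins, and set $\tilde f_j=\mathrm{Iso}(\theta)$. Part (a) follows.

**Bias and noise.** Let $E$ be the signed incidence matrix, $P$ the adjacency matrix divided by $D$, and $\Pi$ the projection onto constants. Put $\lambda=3/\sqrt D$. Since $E^\top E=D(I-P)$,
$$\theta=D^{-1}GE^\top c_j,\qquad G=\sum_{t\ge0}(P^t-\Pi).$$
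The $\ell_\infty$ operator norm of $G$ is at most $\sum_t\min(2,\sqrt M\lambda^t)=O(\log n)$. Hence
$$\|\mathbb E\theta-f_j\|_\infty=O(VD\log n/m+V/M)=o(w).$$

The covariance of $\theta$ is $(2\sigma^2M/n)G$. We may therefore write
$$\theta-\mathbb E\theta=(2\sigma^2M/n)^{1/2}G^{1/2}Z,$$
with $Z$ standard normal. The matrix $G^{1/2}$ differs from $I-\Pi$ by $O(\lambda)$ in operator norm. Replacing it by $I-\Pi$ gives a step function whose integral is $\sqrt2\sigma n^{-1/2}$ times an interpolated Brownian bridge.

The remainder is Gaussian with covariance at most $C\lambda^2(M/n)I$. By Jensen's inequality, the expectation of any seminorm of it is at most the corresponding expectation for white noise with that covariance. For the seminorm
$$y\mapsto\sup_t\frac{|\int_x^ty|}{w^2+(t-x)^2},$$
Doob's inequality on dyadic ranges bounds the latter by $C\lambda\to0$.

Thus $\theta$ satisfies (9) with $\tau=\sqrt2\sigma$. Lemma D.3 gives (c). It also shows that $\tilde f_j(x)$ is within $o_p(w)$ of an oracle estimator at noise level $\sqrt2\sigma$, so Lemma D.2(i) gives (b). ∎

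## Appendix C. Proofs of Theorems 4.1 and 4.2

### C.1 Preliminary bounds

All functions are now restricted to $\mathcal X$. Write $T_{jk}h=H_j(h(X_k))$, $e_k=\hat f_k^{\,or}-f_k$ and $h_k=\hat f_k-f_k$. Assume $d=O(n^{1/6})$.

We use Corollary 10.3 of Mackey et al. (2014). Suppose Hermitian $q\times q$ matrices $A_{il}$, $i,l\le n$, sum to zero and have norm at most $R$. For a uniform permutation $\pi$, it gives
$$\mathbb P\Big\{\lambda_{\max}\Big(\sum_iA_{i\pi(i)}\Big)\ge t\Big\}\le q\exp\Big\{\frac{-t^2}{12v+4\sqrt2Rt}\Big\},\qquad v=\frac1n\Big\|\sum_{i,l}A_{il}^2\Big\|_{op}.$$
For $j\ne k$, the matrix $T_{jk}$ has the law of $(m/n)\sum_ia_ia_{\pi(i)}^\top$, where the $a_i\in\mathbb R^m$ are centered level indicators. Its Hermitian dilation has $R,v\le m/n$. Since $\beta<2/3$, with probability tending to one,
$$d\max_{j\ne k}\|T_{jk}\|_{op}\le\eta:=Cd\sqrt{m\log n/n}\le n^{-c_\beta}.\tag{3}$$

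Fix a design satisfying (3) and components of range at most $V$. Each $\|e_k\|$ is $n^{-1/2}$-Lipschitz in $\varepsilon$. By Lemma D.2(ii) and Gaussian concentration, $\max_k\|e_k\|\le C_Vw$ with probability tending to one, uniformly in the parameter.

Minimizing over one component and the intercept shows that every LSE satisfies
$$\hat f_j=\mathrm{Iso}\Big(f_j+\zeta_j-\sum_{k\ne j}T_{jk}h_k\Big).\tag{4}$$
Hence $\|h_j-e_j\|\le\eta\max_k\|h_k\|$. Also $\mathrm{TV}(h_k)\le2V+2\sqrt m\|h_k\|$, and likewise for $e_k$. Since $\sqrt m\,w\to0$, with probability tending to one,
$$h_k\in C_V\mathcal H(w),\qquad h_k-e_k\in C_V\mathcal H(\eta w)\qquad\text{for all }k.\tag{5}$$

For $x\in\mathcal X$ and $v\in\mathbb R^n$, define
$$[v]_{j,x}=\sup_I\frac{|\sum_{i:x_{ij}\in I}v_i|}{n(w^2+|I|^2)},\qquad\Xi_{jk}(x,\rho)=\sup_{h\in\mathcal H(\rho)}[h(X_k)]_{j,x},$$
where $I$ runs over the grid intervals $(x,t]$ and $(t,x]$. Condition on column $j$, and apply Lemma D.1 on each dyadic range of $|I|/w$. For $k\ne j$, $\rho\le1$ and $p\ge2$, this gives
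$$\|\Xi_{jk}(x,\rho)\|_{L_p}\le C_p\sum_{l\ge0}\frac{\sqrt{n2^lw\rho}+\log n}{nw^24^l}\le C_p(\sqrt\rho+w\log n).\tag{6}$$

### C.2 Proof of Theorem 4.1(a)

Given column $j$, the variables $n^{1/6}\Xi_{jk}(x,w)$, $k\ne j$, are independent. By (6), their moments of each order are bounded. By the Marcinkiewicz–Zygmund inequality, their sum exceeds $Cd+n^{1/8}$ with probability at most $C_pn^{-p/24}$. A union bound with $p$ large shows that, with probability tending to one,
$$\max_{j,x}\sum_{k\ne j}\Xi_{jk}(x,w)\le n^{-1/6}(Cd+n^{1/8})\to0.$$

Take the designs satisfying this bound and (3). By (5), $[\sum_{k\ne j}h_k(X_k)]_{j,x}\to0$ in probability, uniformly in $j$, $x$ and $\Theta_j(V)$. Since $1/m=o(w)$, linear interpolation extends the bound to endpoints off the grid. Thus the argument of $\mathrm{Iso}$ in (4) satisfies (9) with the same bridge as $f_j+\zeta_j$. Lemma D.3 completes the proof. ∎

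### C.3 Proof of Theorem 4.1(b)

Assume $d\ge\kappa n^{1/6}$, let $f_1$ be linear with slope one, and condition on the first column. Put
$$x_0=\lceil m/2\rceil/m,\qquad w'=\lceil mw\rceil/m,\qquad I_0=(x_0-w',x_0+w'].$$
Let $S=\{i:x_{i1}\in I_0\}$ and $N=|S|\sim2n^{2/3}$. For $k\ge2$, write $\Lambda_k(h)=\sum_{i\in S}h(x_{ik})$.

**Step 1: the other components.** Let $\ell=\lceil m\epsilon V^{-2/3}w\rceil/m$, where $\epsilon>0$ will depend only on $\sigma$. For $1\le q\le1/\ell$, define
$$\psi_q(x)=\frac{\ell}{2\pi}\sin(2\pi x/\ell)\,\mathbf 1\{(q-1)\ell<x\le q\ell\}.$$
These functions have mean zero on $\mathcal X$. For $t\in[-1,1]$, set
$$g_k=\sum_q\operatorname{sign}\{\Lambda_k(\psi_q)\}\psi_q,\qquad f_k^t(x)=V\{x/2+tg_k(x)/4\}-\text{constant},$$
where the constant centers the function. The slopes of $f_k^t$ lie in $[V/4,3V/4]$.

We have $\mathbb E\Lambda_k(\psi_q)^2\ge cN\ell^3$. Comparison with sampling with replacement, as in Lemma D.1, gives
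$$\mathbb E\Lambda_k(\psi_q)^4\le3(N\ell^3)^2+N\ell^5\le C(N\ell^3)^2.$$
Hölder's inequality yields $\mathbb E|\Lambda_k(\psi_q)|\ge c\sqrt{N\ell^3}$. Therefore
$$\mathbb E\Lambda_k(g_k)\ge c\sqrt{N\ell}.\tag{7}$$

**Step 2: isotonic regression removes most of the perturbation.** Put $F_k^t=\mathbb E\{\mathrm{Iso}(f_k^t+\zeta_k)\mid X\}$ and $b_k^t=F_k^t-f_k^t$. Contraction in $L_\infty$ and Lemma D.2(ii) give
$$\|b_k^t\|_\infty\le\mathbb E\|\zeta_k\|_\infty\le C\sqrt{m\log n/n},\qquad b_k^t\in C_V\mathcal H(w).$$

The derivative of $\mathrm{Iso}$ is almost everywhere the operator that averages over the fitted blocks. Denote this operator at $f_k^t+\zeta_k$ by $P_t$. Then
$$F_k^1-F_k^{-1}=\frac V4\int_{-1}^1\mathbb E(P_tg_k\mid X)\,dt.$$
Every interval $J$ satisfies $|\int_Jg_k|\le\min(2\ell^2,\ell|J|)$. Each block therefore contributes at most $2\ell^3$ to $\|P_tg_k\|^2$. By Lemma D.2(iii),
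$$\|F_k^1-F_k^{-1}\|\le CV(\ell^3V^{2/3}/w)^{1/2}\le CV\ell\sqrt\epsilon.$$
This difference also has mean zero and variation at most $3V$. Lemma D.1 gives
$$\mathbb E|\Lambda_k(F_k^1-F_k^{-1})|\le CV(\epsilon^{1/4}\sqrt{N\ell}+\log n).$$

Now $b_k^{-1}-b_k^1=Vg_k/2-(F_k^1-F_k^{-1})$. For $\epsilon$ small enough and $n$ large, (7) implies
$$\mathbb E\Lambda_k(b_k^{-1}-b_k^1)\ge2cV^{2/3}n^{1/6}.$$
So either $\mathbb E\Lambda_k(b_k^1)\le-cV^{2/3}n^{1/6}$ or $\mathbb E\Lambda_k(b_k^{-1})\ge cV^{2/3}n^{1/6}$. We treat the first case and take $f_k=f_k^1$ and $b_k=b_k^1$. The second case is the same with the signs, and left and right, reversed.

**Step 3: the biases add up.** Put $u=\sum_{k\ge2}h_k(X_k)$ and $\bar u=\sum_{k\ge2}b_k(X_k)$. Write $-aw$ for the mean of $\bar u$ over $S$. The variables $\Lambda_k(b_k)$ are i.i.d., with second moments at most $C_Vn^{1/3}$ by Lemma D.1. By Chebyshev's inequality, $a=O_p(1)$, and $a\ge c\kappa V^{2/3}$ with probability tending to one.

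We claim that
$$[u+aw\mathbf 1_S]_{1,x_0}\to0\quad\text{in probability}.\tag{8}$$
We split this vector into three terms, and use $n(w^2+|I|^2)\ge\sqrt{n|I|}$.

The first term is $\sum_k(h_k-e_k)(X_k)$. By (5) and (6), its seminorm is $O_p(d\sqrt{\eta w}+dw\log n)=o_p(1)$.

The second term is $\sum_k(e_k-b_k)(X_k)$. Its sum over $\{x_{i1}\in I\}$ equals $n\int_I\sum_kT_{1k}(e_k-b_k)$. Given a design satisfying (3), this is centered and $\eta\sqrt{n|I|}$-Lipschitz in $\varepsilon$. Gaussian concentration and a union bound make the seminorm $O_p(\eta\log n)$.

The third term is $\bar u+aw\mathbf 1_S$. Permuting the rows of columns $2,\dots,d$ within $S$ and within $S^c$ preserves both their law and the functions $f_k$. Thus $\bar u$ is exchangeable within each of these sets, and its entries are bounded by $C\eta$. By Hoeffding's (1963) inequality for sampling without replacement, replacing the entries by their means on $S$ and $S^c$ changes the seminorm by $O_p(\eta\log n)$. Since $\sum_i\bar u_i=0$, the mean on $S^c$ is $O_p(w^2)$, and it contributes $O_p(w)$. This proves (8).

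**Step 4: the effect on the fit.** By (4) and (8), the rescaled cumulative sum defining $\hat f_1$, in the notation of Lemma D.3, is
$$Q_n(v)=\frac{v^2}2+a\int_0^v\mathbf 1\{|z|\le w'/w\}\,dz+\sigma W(v)+o_p(1)(1+v^2).$$
Here $W$ is a two-sided Brownian motion conditionally on $X$. The max–min formula gives
$$\frac{\hat f_1(x_0)-f_1(x_0)}w\ge\inf_{v\ge0}\frac{Q_n(v)-Q_n(-1)}{v+1}\ge\inf_{v\ge0}\frac{a-R+v^2/4}{v+1}$$
with probability tending to one, where
$$R=1+\sigma|W(-1)|+\sup_{v\ge0}\{\sigma|W(v)|-v^2/8\}.$$
The last infimum is at least $\sqrt{a-R}/2$ when $a-R\ge1$.

The variable $R$ is finite, and its conditional law depends on neither $X$ nor $V$. By Markov's inequality, all the exceptional events above have conditional probability $o(1)$ outside a set of designs of probability $o(1)$. Since $\hat f_1(1/2)=\hat f_1(x_0)$ and $1/m=o(w)$, taking $V$ large proves the claim. ∎

### C.4 Proof of Theorem 4.2

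Let $g$ be the centered version of $(4Lw-|x-1/2|)_+/2$, and put $v_0=g(X_1)$. Then $g(1/2)\ge Lw$ for large $n$, and $|v_0|=O(1)$. We approximate $v_0$ by functions of the other covariates.

Take $K$ disjoint groups of $n/m$ columns other than the first, with $K\to\infty$ and $K\le\log n$. For $k$ in group $l$, define recursively
$$g_k=\tfrac12H_kv_{l-1},\qquad v_l=v_{l-1}-\sum_{k\text{ in group }l}g_k(X_k).$$
The map $v\mapsto(H_kv)(X_k)$ is an orthogonal projection of rank $m-1$. By symmetry, its expectation on centered vectors is $(m-1)/(n-1)$ times the identity. Put $\gamma=n(m-1)/\{m(n-1)\}$, which tends to one. Independence of the columns gives, for large $n$,
$$\mathbb E(|v_l|^2\mid v_0,\dots,v_{l-1})\le(1-3\gamma/4+\gamma^2/4)|v_{l-1}|^2\le\tfrac23|v_{l-1}|^2.$$
Hence $|v_K|\to0$ in probability, and $\max_l|v_l|\le\log n$ with probability tending to one.

It remains to bound the variations. Condition on $v=v_{l-1}$, and let $\Phi$ be the sum of the absolute level sums of $v$ in column $k$. Then $\mathrm{TV}(g_k)\le(m/n)\Phi$, and Cauchy–Schwarz gives $\mathbb E\Phi\le\sqrt m|v|$.

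Transposing entries $i$ and $i'$ of the column changes $\Phi$ by at most $2|v_i-v_{i'}|$. The random transposition chain has spectral gap $2/n$ (Diaconis and Shahshahani, 1981), so
$$\operatorname{Var}\Phi\le\frac1{4n}\sum_{i,i'}4(v_i-v_{i'})^2=2|v|^2.$$
If $|v|\le\log n$, then $m^{3/2}|v|/n\to0$, and Chebyshev's inequality gives $\mathbb P\{\mathrm{TV}(g_k)>1\}\le C(m/n)^2\log^2n$. A union bound over the $Kn/m$ columns shows that, with probability tending to one, all these variations are at most one.

Write $g_k=f_k^+-f_k^-$, with $f_k^\pm$ centered, nondecreasing and of range at most one. Set the unused components to zero. Compare the parameter with components $(x+g,\,f_k^-)$ to the one with components $(x,\,f_k^+)$, after centering $x$. Both lie in $\Theta_1(4)$. Their mean vectors differ by $v_K$, so the total variation distance between the two laws is at most $|v_K|/(2\sigma)$. ∎

## Appendix D. Technical lemmas

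Let $B$ be a Brownian bridge. The $L_2$ metric entropy of $\mathcal H(1)$ at radius $u$ is at most $C/u$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). Dudley's bound and Gaussian concentration give
$$\Big\|\sup_{h\in\mathcal H(\rho)}\Big|\int h\,dB\Big|\Big\|_{L_p}\le C_p\sqrt\rho,\qquad0<\rho\le1.\tag{$*$}$$

**Lemma D.1.** *Let $z_1,\dots,z_n$ be a uniformly random balanced column. For $N\le n$, $0<\rho\le1$ and $p\ge2$,*
$$\Big\|\max_{t\le N}\sup_{h\in\mathcal H(\rho)}\Big|\sum_{i\le t}h(z_i)\Big|\Big\|_{L_p}\le C_p(\sqrt{N\rho}+\log n).$$

*Proof.* The full sum vanishes, so reversing the order reduces the claim to $N\le n/2$. For each $h$, the process $\sum_{i\le t}h(z_i)/(n-t)$ is a martingale. Doob's inequality thus reduces the claim to $t=N$.

The expectation of a convex function of a vector-valued sum can only increase if we sample with replacement (Hoeffding, 1963; van der Vaart and Wellner, 1996, Proposition A.1.9). With replacement, the sum is $-\sqrt N\int\alpha_N\,dh$, where $\alpha_N$ is the uniform empirical process. The coupling of Komlós, Major and Tusnády (1975) gives a bridge $B$ with $\|\sup_t|\alpha_N(t)-B(t)|\|_{L_p}\le C_p\log(2N)/\sqrt N$. Since $\mathrm{TV}(h)\le1$, the result follows from $(*)$. ∎

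**Lemma D.2.** *Let $f_j$ have range at most $V$, where $V\ge4$. Let $e=\hat f_j^{\,or}-f_j$ on $\mathcal X$, and let $J$ be the number of fitted blocks. For large $n$:*

*(i) if $f_j$ is $V$-Lipschitz and $x\in[1/V,1-1/V]$, then $\mathbb E|\hat f_j^{\,or}(x)-f_j(x)|\le CV^{1/3}w$;*

*(ii) $\mathbb E\|e\|^2\le CV^{2/3}w^2$;*

*(iii) if $m\le n^{2/3}$, then $\mathbb EJ\le CV^{2/3}/w$.*

*Proof.* Put $\rho=V^{-2/3}w$. For (i), fix one endpoint in the min–max formula at the first grid point at distance at least $\rho$ from $x$. The deterministic error is at most $V(\rho+2/m)$. By Doob's inequality for reverse martingales, the largest absolute noise average has expectation at most $C/\sqrt{n\rho}$.

The risk bound of Zhang (2002), for $m$ observations of variance $\sigma^2m/n$, gives
$$\mathbb E\|e\|^2\le C\{(\sigma^2V/n)^{2/3}+\sigma^2(1+\log m)/n\}.$$
This proves (ii).

For (iii), Stein's identity gives $\mathbb EJ=1+n\sigma^{-2}\mathbb E\langle\zeta_j,e\rangle$ (Meyer and Woodroofe, 2000). We have $e\in A\mathcal H(\rho)$ with $A=\mathrm{TV}(e)+\|e\|/\rho$. Part (ii) and $\mathrm{TV}(e)\le2V+2\sqrt m\|e\|$ give $\mathbb EA^2\le CV^2$. By Cauchy–Schwarz and $(*)$,
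$$\mathbb E\langle\zeta_j,e\rangle\le CV\sqrt{\rho/n}=CV^{2/3}w^2.\qquad\blacksquare$$

The last lemma is a version of the standard continuity argument for convex minorants. Let $f_n$ have difference quotients in $[1/V,V]$, let $x_n\in[1/V,1-1/V]$, and fix $\tau>0$. For random step functions $y_n$ and Brownian bridges $B_n$, consider the condition
$$\sup_{t\in[0,1]}\frac{\big|\int_{x_n}^t(y_n-f_n)-\tau n^{-1/2}\{B_n(t)-B_n(x_n)\}\big|}{w^2+(t-x_n)^2}\to0\quad\text{in probability}.\tag{9}$$
It is unaffected by changing $y_n$ by $o(w)$ in supremum norm. By Brownian scaling and continuity, it is also unaffected by interpolating $B_n$ linearly on a grid of mesh $o(w)$. In particular, $f_j+\zeta_j$ and its averages over bins of length $o(w)$ satisfy (9) with $\tau=\sigma$ and a common bridge.

**Lemma D.3.** *If $y_n$ and $y_n'$ satisfy (9) with the same $f_n$, $x_n$, $\tau$ and $B_n$, then*
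$$\mathrm{Iso}(y_n)(x_n)-\mathrm{Iso}(y_n')(x_n)=o_p(w).$$
*If moreover $x_n=x$, and $f_n$ is, up to a constant, a fixed function with derivative $\alpha$ at $x$, then*
$$w^{-1}\{\mathrm{Iso}(y_n)(x)-f_n(x)\}\rightsquigarrow(4\tau^2\alpha)^{1/3}\mathbb C.$$

*Proof.* Define
$$Q_n(v)=w^{-2}\int_{x_n}^{x_n+wv}\{y_n(t)-f_n(x_n)\}\,dt,$$
and define $G_n$ in the same way with $f_n$ in place of $y_n$. By (9), $Q_n(v)=G_n(v)+\tau W_n(v)+o_p(1)(1+v^2)$ for two-sided Brownian motions $W_n$. Only the joint law at each $n$ matters, so we may take $W_n=W$.

Every subsequence has a further subsequence on which the $o_p(1)$ terms vanish almost surely and $G_n\to G$ locally uniformly. Since $G_n(v)\ge v^2/(2V)$, the functions $Q_n$ converge locally uniformly to $Q=G+\tau W$ and eventually share a quadratic lower bound.

Almost surely $\liminf_{v\downarrow0}W(v)/v=-\infty$, so the convex minorant of $Q$ does not touch $Q$ at zero. It is therefore affine near zero, with some slope $\Delta$. Every minimizer of $Q(v)-tv$ is negative for $t<\Delta$ and positive for $t>\Delta$. For each such $t$, the same eventually holds for $Q_n$. Hence the left slope at zero of the convex minorant of $Q_n$ tends to $\Delta$.

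The same limit is obtained from $y_n'$, which proves the first claim. In the differentiable case $G(v)=\alpha v^2/2$, and $\Delta$ has the stated law (Prakasa Rao, 1969). ∎
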